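\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\Eff}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Near-Optimal Signal-Adaptive Trading with Finitely Many States
under Completely Monotone Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With linear temporary and exponentially decaying price impact, an optimal
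trader remembers her inventory and one price distortion. With power-law decay
she needs her whole trading history. We bound the value of this additional
memory. Consider one asset on an infinite horizon, with a quadratic inventory
penalty, linear impact with any completely monotone kernel, and a signal that
mean-reverts at a single speed. With suitably chosen parameters, the rule with
one distortion earns at least $27/32$ of the optimal value. This constant cannot
be raised above $8/9$, and without a distortion the sharp constant is $1/2$.
With $N$ state variables the worst relative loss has the exact order
$\sqrt N e^{-\pi\sqrt{2N}}$. For undiscounted pure power-law impact, no stable
linear time-invariant rule with $N$ states improves on this order. We extend the
guarantees to signals with a range of speeds and to long deterministic horizons.
For symmetric completely monotone cross-impact and a common signal speed, one
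distortion per asset secures $3/4$ of the optimal value in every dimension.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 91G10, 41A20
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] transient price impact, predictive signals, propagator models,
finite memory, rational approximation
\end{description}

\section{Introduction}

A trader who acts on a price forecast pays for her earlier trades as long as
their impact persists. How much of her past she must remember therefore depends
on how impact decays. Under the temporary impact of Almgren and Chriss
\cite{AC}, her inventory is enough; see \cite{CJ,LN}. Neuman and Vo\ss{}
\cite{NV}, building on G\^arleanu and Pedersen \cite{GP}, solved the problem for
general signals when the exponentially decaying impact of Obizhaeva and Wang
\cite{OW} is added. Their optimal trading rate is a linear feedback in the
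inventory and in one further variable, the current price distortion.

Measured impact, however, decays roughly like a power of time \cite{BGPW}, and
much of the later work has dealt with general decay kernels. Forde,
S\'anchez-Betancourt and Smith \cite{FSS} treated power laws and Gaussian
signals. Abi Jaber and Neuman \cite{AN} treated general propagators, and
\cite{ANT} covers cross-impact. Smerlak \cite{Sm} solved the stationary problem
by Wiener--Hopf factorization. He observed that under a power law no
finite-dimensional linear time-invariant system reproduces the optimal strategy.

These results do not say how much a trader gives up if she keeps the rule of
\cite{NV} in a market with long memory. Some related estimates are known.
Finite-dimensional approximations of linear-quadratic Volterra control problems
converge \cite{AMP}, and Markovian approximations of fractional kernels can
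converge root-exponentially \cite{BB}. Neuman and Zhang \cite{NZ} bound the
performance gap by the square of the model error. The constants in these
estimates depend on the model, so they give no uniform guarantee for a single
exponential. Hey et al.\ \cite{Hey} compute misspecification costs within a
parametric family with exponential decay, and show that a wrong decay rate can
turn profits into losses.

Our main result is a guarantee that does not depend on the market. We work on an
infinite horizon, with linear impact, a completely monotone kernel and a signal
that mean-reverts at one speed. The model of \cite{GP,NV} can always be tuned so
that its optimal strategy earns at least $27/32$, or about $84\%$, of the true
optimal value. For the model with temporary impact only, the corresponding
fraction is exactly $1/2$. We also find the exact order of the worst loss with
$N$ state variables. As $\varepsilon\downarrow0$, the number of states needed to
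guarantee a relative loss $\varepsilon$ is asymptotic to
$\log^2(1/\varepsilon)/(2\pi^2)$. Further theorems give guarantees for signals
with several time scales, for cross-impact between any number of assets, and
for a deterministic deadline.

The proof starts from the Wiener--Hopf solution, as in \cite{Sm}. The causal
factor is a complete Bernstein function, by an argument that goes back to Rogers
\cite{Ro} and Kwa\'snicki \cite{Kw}. The main new step is
Proposition~\ref{prop:key}, a bound on the relative error of rational
interpolants of such functions along the whole imaginary axis. Beckermann, Bisch
and Luce \cite{BBL} proved a bound of the same form on the real axis. Their
bound on discs has a constant which blows up as the disc approaches the
singularities, whereas the imaginary axis can touch the singularities at both
$0$ and $\infty$. Our choice of nodes and our lower bound adapt methods of
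Newman \cite{Ne} and Andersson \cite{An}.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:main} states
the results. Section~\ref{sec:ill} works out the power-law case. All proofs are
in Section~\ref{sec:proofs}.

\section{Model setup and problem formulation}\label{sec:setup}

Fix a filtered probability space satisfying the usual conditions, and write
$\E_t$ for conditional expectation at time $t$. Let $r\ge0$ be a discount rate
and put $a\triangleq r/2$. Let $\HH$ be the Hilbert space of progressively
measurable processes with inner product
\[
\ip fg\triangleq\E\int_0^\infty e^{-rt}f_tg_t\,dt .
\]
The signal is a nonzero process $I\in\HH$, the drift of the unaffected price
$P$. A selling rate $u$ produces the inventory and the distortions
\[
X_t\triangleq-\int_0^tu_s\,ds,\qquad
Y^\rho_t\triangleq\int_0^te^{-\rho(t-s)}u_s\,ds\quad(\rho>0).
\]
The admissible set is $\A\triangleq\{u:u,X\in\HH\}$. We identify a strategy with
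its inventory when convenient.

A \emph{market} is a nonzero triple $(\lambda,\phi,G)$. Here $\lambda\ge0$ is
the temporary impact, $\phi\ge0$ is the inventory penalty, and
\begin{equation}\label{eq:G}
G(t)=\int_{(0,\infty)}e^{-\rho t}\mu(d\rho),\qquad \mu\ge0,\quad
\int\frac{\mu(d\rho)}{1+\rho}<\infty .
\end{equation}
These are all the locally integrable completely monotone kernels that vanish at
infinity. Orders are executed at $P-\lambda u-G*u$, where
$(G*u)_t=\int_0^tG(t-s)u_s\,ds$. The performance functional and the value are
\begin{equation}\label{eq:J}
J(u)\triangleq\ip XI-\lambda\|u\|^2-\ip{G*u}u-\phi\|X\|^2,\qquad
V\triangleq\sup_{u\in\A}J(u).
\end{equation}

We call the signal \emph{mean-reverting with speed} $\beta>0$ if
\begin{equation}\label{eq:mr}
\E_t[I_{t+h}]=e^{-\beta h}I_t\qquad(t,h\ge0).
\end{equation}
This covers $dI=-\beta I\,dt+dM$ for any martingale $M$ such that $I\in\HH$.
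More generally, put $(S_hf)_t\triangleq e^{-ah}\E_t[f_{t+h}]$. For
$0<b_-\le b_+$, we say that $I$ has \emph{speeds in} $[b_-,b_+]$ if every $f$ in
the convex cone generated by $\{S_hI:h\ge0\}$ satisfies
\begin{equation}\label{eq:speeds}
\ip f{S_hf}\ge(1-b_+h)\|f\|^2\quad(h\ge0),\qquad
\int_0^\infty\|S_hf\|\,dh\le\frac{\|f\|}{b_-}.
\end{equation}
Under \eqref{eq:mr} this holds with $b_-=b_+=a+\beta$. It holds for sums of
mean-reverting factors with nonnegative pairwise inner products and
$a+\beta_i\in[b_-,b_+]$. It also holds, for some $b_\pm$, in every stable
finite-dimensional linear factor model. All signals below satisfy
\eqref{eq:speeds}, and Lemma~\ref{lem:square} then gives $0<V<\infty$.

A market is \emph{$n$-exponential} if $\lambda,\phi>0$ and
$G(t)=\sum_{j=1}^n\kappa_je^{-\rho_jt}$ with $\kappa_j\ge0$ and $\rho_j>0$. Its
optimal strategy has the feedback form
\begin{equation}\label{eq:feedback}
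u_t=\frac1{c_\infty}\Big(c_0X_t-\sum_{j=1}^nc_jY^{\rho_j}_t-g_t\Big),
\end{equation}
where $g_t$ is a weighted integral of the forecasts $\E_t[I_{t+h}]$; see
Lemma~\ref{lem:square}. Under \eqref{eq:mr}, $g$ is a constant multiple of $I$.
The rule uses $N\triangleq n+1$ state variables.

For given $r$ and $I$, let $\A_n$ be the set of optimal strategies of all
$n$-exponential markets. We evaluate these strategies in the true market and
define the \emph{efficiency}
\[
\Eff_n\triangleq\sup_{u\in\A_n}\frac{J(u)}V .
\]
Our goal is to estimate $e_n\triangleq\inf\Eff_n$, where the infimum runs over
all discount rates, all markets and all mean-reverting signals.

\begin{remark}\label{rem:setup}
\begin{enumerate}
\item For $r>0$ and an exponential kernel, \eqref{eq:J} is the functional of
\cite{NV} with zero initial data and an independent, exponentially distributed
horizon. The terminal penalty is absorbed into $\phi$. For $n=1$,
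\eqref{eq:feedback} is the time-homogeneous form of their rule. Deterministic
horizons are treated in Theorem~\ref{thm:T}.
\item An initial position or distortion adds to \eqref{eq:J} an affine
functional of $u$ with deterministic coefficients. The problem then splits into
a deterministic problem for $\E u$ and problem \eqref{eq:J} for $u-\E u$, with
signal $I-\E I$. The first can be solved before trading starts. So for a centred
signal, $V$ is the advantage of adaptive strategies over the static ones of
\cite{LN}.
\end{enumerate}
\end{remark}

\section{Main results}\label{sec:main}

Throughout, $c$ and $C$ in estimates denote positive absolute constants, and
\[
L_n\triangleq\pi\sqrt{2(n+1)}=\pi\sqrt{2N}.
\]

\begin{theorem}\label{thm:main}
The worst-case efficiencies satisfy
\begin{itemize}
\item[(i)] $e_0=\frac12$;
\item[(ii)] $\frac{27}{32}\le e_1\le\frac89$;
\item[(iii)] $c\,L_ne^{-L_n}\le1-e_n\le C\,L_ne^{-L_n}$ for all $n\ge0$.
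\end{itemize}
\end{theorem}

The loss in (iii) already occurs for each power law, and it is not caused by the
special form of \eqref{eq:feedback}. A \emph{linear rule with $N$ states} is a
strategy
\[
X=v^\top Z,\qquad dZ=(AZ+v'I)\,dt,\qquad Z_0=0,
\]
where $v,v'\in\R^N$ and the eigenvalues of $A\in\R^{N\times N}$ have real part
less than $a$.

\begin{theorem}\label{thm:lower}
Let $\lambda=\phi=0$ and $G(t)=t^{-\gamma}$ with $0<\gamma<1$. Assume
\eqref{eq:mr} and $0\le r\le\beta e^{-L_n}$. Then every linear rule $u$ with
$n+1$ states satisfies
\[
J(u)\le\big(1-c_\gamma L_ne^{-L_n}\big)V,
\]
where $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

For signals with several time scales, the number of states grows at most
logarithmically with the ratio of the scales.

\begin{theorem}\label{thm:general}
Let $I$ have speeds in $[b_-,b_+]$, and define $L>0$ by
\begin{equation}\label{eq:L}
L\big(L+\log(b_+/b_-)\big)=2\pi^2(n+1).
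\end{equation}
Then $1-\Eff_n\le C(1+L)e^{-L}$ in every market.
\end{theorem}

Next consider $d$ assets. The processes $u,X,I$ take values in $\R^d$, and
$\lambda$, $\phi$ and the measure $\mu$ take values in the symmetric positive
semidefinite matrices, with $\operatorname{tr}\mu$ as in \eqref{eq:G}. The cost
in \eqref{eq:J} becomes $\ip{\lambda u+G*u}u+\ip{\phi X}X$. Let $\A_n^d$ be the
set of optimal strategies of the markets with positive definite $\lambda,\phi$
and kernel $\sum_{k=1}^{nd}v_kv_k^\top e^{-\rho_kt}$, $v_k\in\R^d$. Such a
market has $nd$ scalar distortions $v_k^\top Y^{\rho_k}$.

\begin{theorem}\label{thm:cross}
For every $d$, every $d$-asset market and every signal satisfying
\eqref{eq:mr} with a scalar $\beta$,
\[
\sup_{u\in\A_1^d}J(u)\ge\frac34V,\qquad
\sup_{u\in\A_n^d}J(u)\ge\exp\big(-CL_n^6e^{-L_n}\big)V\quad(n\ge0).
\]
\end{theorem}

Finally, return to one asset, take $r=0$, and require $X_t=0$ for $t\ge T$.
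Define $\Eff_n^T$ like $\Eff_n$, with this constraint imposed both in the true
market and in the $n$-exponential ones.

\begin{theorem}\label{thm:T}
Let $I_t=\int_0^te^{-\beta(t-s)}dW_s$ on $[0,T]$, with $W$ a Brownian motion,
and put $\delta\triangleq\big(\log(2+\beta T)/(\beta T)\big)^{1/2}$. In every
market,
\[
\Eff_0^T\ge\frac12-C\delta,\qquad \Eff_1^T\ge\frac{27}{32}-C\delta,\qquad
1-\Eff_n^T\le C\big(L_ne^{-L_n}+\delta^2\big).
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The proofs are constructive. For one asset and $\mu$ of infinite support,
the guarantees are met by explicit rules. If $\mu$ has finite support, they are
approached by a sequence of such rules.
\item The parameters of these rules depend on the true market and on the speeds
of the signal. No claim is made for parameters obtained from an arbitrary
statistical fit of $G$.
\item We do not determine the exact value of $e_1$. Theorem~\ref{thm:lower} does
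not cover nonlinear or time-dependent rules.
\end{enumerate}
\end{remark}

\section{Illustration}\label{sec:ill}

Take $r=\lambda=\phi=0$, $G(t)=t^{-\gamma}$ and a signal with speed $\beta$. The
factor of Lemma~\ref{lem:factor} is a multiple of $s^\alpha$, where
$\alpha=(1+\gamma)/2$. The rule behind Theorem~\ref{thm:main}(ii) replaces it by
its Pad\'e approximant at $s=\beta$. With $x=s/\beta-1$, this is a multiple of
\[
\frac{1+\frac23(1+\alpha)x+\frac16\alpha(1+\alpha)x^2}{1+\frac13(2-\alpha)x}.
\]
Its pole gives the resilience that the rule uses,
\[
\rho=\frac{3+\gamma}{3-\gamma}\,\beta .
\]
Thus $\rho$ lies between $\beta$ and $2\beta$ for every exponent. For
$\gamma=1/2$ and $\beta=1$ the rule is
\[
u_t=\frac{25}{147}X_t-\frac{432}{245}Y_t^{7/5}-kI_t
\]
with a constant $k>0$ that sets the trade size. For the best $k$, evaluating the
ratio in \eqref{eq:eff} by partial fractions shows that it earns about $95.9\%$
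of $V$. The rule behind Theorem~\ref{thm:main}(i), which has no distortion,
earns about $83.7\%$.

\section{Proofs}\label{sec:proofs}

A \emph{complete Bernstein function} (CBF) is a function
\begin{equation}\label{eq:cbf}
f(s)=c_0+c_\infty s+\int_{(0,\infty)}\frac s{s+\rho}\,\kappa(d\rho),\qquad
s\in\mathbb C\setminus(-\infty,0],
\end{equation}
with $c_0,c_\infty\ge0$, $\kappa\ge0$ and
$\int(1+\rho)^{-1}\kappa(d\rho)<\infty$. For $f\ne0$, each of the following is
equivalent to $f$ being a CBF \cite[Chapters 6 and 7]{SSV}:
\begin{itemize}
\item $s/f(s)$ is a CBF;
\item $f(s)=f(1)\exp\int_0^\infty\big(\frac1{1+t}-\frac1{s+t}\big)\eta(t)\,dt$
with $f(1)>0$ and $0\le\eta\le1$;
\item $1/f$ is a Stieltjes function, that is,
$1/f(s)=\sigma_\infty+\int_{[0,\infty)}\frac{\sigma(d\nu)}{s+\nu}$ with
$\sigma_\infty,\sigma\ge0$.
\end{itemize}
By \eqref{eq:cbf}, a CBF maps the closed first quadrant into itself. Since
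$|\omega|+\nu\le\sqrt2\,|i\omega+\nu|$, we also have for $\omega\ne0$
\begin{equation}\label{eq:cbfbound}
|f(i\omega)|\le\sqrt2f(|\omega|),\qquad
|f(i\omega)|\Big(\sigma_\infty+\int\frac{\sigma(d\nu)}{|i\omega+\nu|}\Big)\le2 .
\end{equation}
Let $\RR_n$ be the set of functions
$c_0+c_\infty s+\sum_{j=1}^nc_js/(s+\rho_j)$ with $c_0,c_\infty,\rho_j>0$ and
$c_j\ge0$.

\subsection{Proof of Theorem \ref{thm:main}}

For $f\in\HH$ put $\hat f(p)\triangleq\int_0^\infty e^{-(a+p)t}f_t\,dt$, so that
$\|f\|^2=\frac1{2\pi}\E\int_\R|\hat f(i\omega)|^2d\omega$. Let $m$ be bounded
and analytic on $\{\re p>0\}$, and real on $(0,\infty)$. By the Paley--Wiener
theorem, $\hat f\mapsto m\hat f$ defines a causal operator $m(\partial)$ on
$\HH$, of norm at most $\sup|m|$. The function $e^{-ph}$ gives the delay
$(\Delta_hf)_t=e^{ah}f_{t-h}1_{\{t\ge h\}}$, an isometry with adjoint $S_h$. If
$m$ is the Laplace transform of a finite signed measure $\mathsf m$, then
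\begin{equation}\label{eq:adj}
m(\partial)=\int\Delta_h\,\mathsf m(dh),\qquad
m(\partial)^*=\int S_h\,\mathsf m(dh).
\end{equation}

Since $\hat u=-(a+p)\hat X$, the admissible inventories are exactly the
processes $X=(1+\partial)^{-1}k$ with $k\in\HH$. The function
$p/((p+\rho)(1+p))$ is the transform of a measure of total variation at most
$2\min(1,1/\rho)$. So for every CBF $f$, the function $f(p)/(1+p)$ is the
transform of a finite signed measure. We define $f(\partial)X$ by applying this
multiplier to $k$. Let $G^\sharp$ be the ordinary Laplace transform of $G$. As
$sG^\sharp(s)$ is a CBF, it follows in particular that $G*u\in\HH$.

By Plancherel's theorem, the three cost terms in \eqref{eq:J} add up to
\begin{equation}\label{eq:cost}
\frac1{2\pi}\E\int_\R\Phi(a^2+\omega^2)|\hat X(i\omega)|^2d\omega,\qquad
\Phi(z)\triangleq\phi+\lambda z+\int\frac{z(\rho+a)}{z+\rho(\rho+r)}\,\mu(d\rho).
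\end{equation}
We call $\Phi$ the \emph{symbol} of the market. It is a nonzero CBF, and
\begin{equation}\label{eq:symbol}
\Phi(s(r-s))=\phi+s(r-s)\Big(\lambda+\frac{G^\sharp(s)+G^\sharp(r-s)}2\Big).
\end{equation}

\begin{lemma}\label{lem:factor}
Every market has a \emph{factor}, that is, a CBF $\psi$ with
$|\psi(a+i\omega)|^2=\Phi(a^2+\omega^2)$ for $\omega\neq0$. Every
$n$-exponential market has a factor in $\RR_n$, and every element of $\RR_n$ is
a factor of such a market.
\end{lemma}

\begin{proof}
Let $\eta$ be the function in the exponential representation of $\Phi$. Let
$\psi$ be a CBF represented by $\nu\mapsto\eta(\nu(\nu+r))$. For $z=s(r-s)$ and
$t=\nu(\nu+r)$ we have $z+t=(s+\nu)(r-s+\nu)$, and hence
\[
\frac{(r-2s)\,dt}{(z+t)^2}=\Big(\frac1{(s+\nu)^2}-\frac1{(r-s+\nu)^2}\Big)d\nu .
\]
So $\Phi(s(r-s))$ and $\psi(s)\psi(r-s)$ have the same logarithmic derivative
along $s=a+i\omega$, $\omega>0$. Both are positive there, so a multiple of
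$\psi$ is a factor.

In an $n$-exponential market $\Phi$ is rational, with $l\le n$ poles that
interlace $l+1$ negative zeros. Splitting each linear term $z+t$ as above gives
the factor $\sqrt\lambda\prod_{j=0}^l(s+\nu_j)/\prod_{j=1}^l(s+\rho_j)$ with
$0<\nu_0<\rho_1<\dots<\nu_l$. This lies in $\RR_n$.

Conversely, let $\psi\in\RR_n$, written with distinct $\rho_j$. Put
$\lambda=c_\infty^2$, $\phi=\psi(0)\psi(r)$ and
$\kappa_j=2c_j\psi(r+\rho_j)/(r+\rho_j)$. The difference between
\eqref{eq:symbol} and $\psi(s)\psi(r-s)$ then has no poles, is $O(|s|)$, is
invariant under $s\mapsto r-s$, and vanishes at $0$. It is therefore zero.
\end{proof}

Write $\chi(p)\triangleq\psi(a+p)$, which is again a CBF. The Stieltjes function
$1/\chi$ is the Laplace transform of a positive measure $U$. This measure
consists of a possible atom at $0$ and a nonincreasing, locally integrable
density. By \eqref{eq:speeds} we have $\int\|S_hI\|\,U(dh)<\infty$, so we can
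define
\[
g\triangleq\frac12\int S_hI\,U(dh).
\]

\begin{lemma}\label{lem:square}
We have $J(u)=\|g\|^2-\|\chi(\partial)X-g\|^2$ and $V=\|g\|^2>0$. If
$\psi\in\RR_n$, the unique optimal inventory is $(1/\chi)(\partial)g$, and it
satisfies \eqref{eq:feedback}.
\end{lemma}

\begin{proof}
By \eqref{eq:cost} the cost equals $\|\chi(\partial)X\|^2$. Write
$X=(1+\partial)^{-1}k$, and let $\mathsf m$ have transform $\chi(p)/(1+p)$. Then
$\mathsf m*U=e^{-h}dh$. By \eqref{eq:adj} and Fubini's theorem,
\[
2\ip{\chi(\partial)X}g=\int\ip k{S_hI}\,(\mathsf m*U)(dh)=\ip XI .
\]
This proves the formula for $J$.

The numbers $\chi(p)$ and $1+p$ lie in a common quadrant. Hence
$\chi_\varepsilon\triangleq\chi+\varepsilon(1+p)$ satisfies
$|\chi_\varepsilon|\ge\max(|\chi|,\varepsilon|1+p|)$. It follows that
$X^\varepsilon=(1/\chi_\varepsilon)(\partial)g$ is admissible, and
$\chi(\partial)X^\varepsilon\to g$ by dominated convergence. So $V=\|g\|^2$.
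Admissible inventories are dense in $\HH$ and $I\ne0$, so the display gives
$g\ne0$.

If $\psi\in\RR_n$, then $(1+p)/\chi$ is bounded and we may take
$\varepsilon=0$. The equation $\chi(\partial)X=g$ reads
$c_0X-c_\infty u-\sum_jc_jY^{\rho_j}=g$.
\end{proof}

Now take $\wt\psi\in\RR_n$, and mark the objects of its market with a tilde. Put
$F\triangleq\chi/\wt\chi$. This is the product of $\chi/(1+p)$ and
$(1+p)/\wt\chi$, so it is the transform of a finite signed measure. Since
$1/\wt\chi=F/\chi$, formula \eqref{eq:adj} gives $\wt g=F(\partial)^*g$.
Lemma~\ref{lem:square} then yields
\begin{equation}\label{eq:regret}
V-J(\wt u)=\|F(\partial)F(\partial)^*g-g\|^2 .
\end{equation}
Define the symmetric probability measure
$\Gamma(d\omega)\triangleq\E|\hat g(i\omega)|^2d\omega/(2\pi V)$. Its
characteristic function is $\ip g{S_{|h|}g}/V$.

Under \eqref{eq:mr}, put $b\triangleq a+\beta$. Then $S_hI=e^{-bh}I$, so
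$g=I/(2\chi(b))$ and $F(\partial)^*g=F(b)g$. Moreover $\Gamma$ is the Cauchy law
\[
\Gamma_b(d\omega)\triangleq\frac{b\,d\omega}{\pi(b^2+\omega^2)} .
\]
Thus \eqref{eq:regret} equals $V\int|1-F(b)F(i\omega)|^2\Gamma_b(d\omega)$. By
the Poisson formula, $\int F(i\omega)\Gamma_b(d\omega)=F(b)$. Among the positive
multiples of $\wt\psi$, the best one is therefore
$(\int|F|^2d\Gamma_b)^{1/2}\,\wt\psi$, and
\begin{equation}\label{eq:eff}
\Eff_n=\sup_{\wt\psi\in\RR_n}\frac{F(b)^2}{\int|F(i\omega)|^2\,\Gamma_b(d\omega)} .
\end{equation}

The following estimate is proved in Section~\ref{sec:key}.

\begin{proposition}\label{prop:key}
Let $\psi$ be a CBF which is not rational. Let $p_1,\dots,p_N>0$, with
repetitions allowed, and put
\[
B(p)\triangleq\prod_{j=1}^N\frac{\sqrt{p_j}-\sqrt p}{\sqrt{p_j}+\sqrt p}.
\]
There is $\wt\psi\in\RR_{N-1}$ such that $F=\psi(a+\cdot)/\wt\psi(a+\cdot)$
satisfies $F(p_j)=1$ for all $j$, and
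\[
|1-F(i\omega)|\le\min\Big\{1,\frac{4|B(i\omega)|^2}{|1+B(i\omega)^2|^2}\Big\}
\qquad(\omega\ne0).
\]
\end{proposition}

When proving lower bounds on $\Eff_n$ or $\Eff_n^T$, we may assume that $\psi$
is not rational. Indeed, add $\varepsilon t^{-1/2}$ to $G$. Then $\mu$ has
infinite support, so neither the symbol nor the factor is rational. The new
functional increases to $J$ as $\varepsilon\downarrow0$, so its supremum
increases to that of $J$. The set $\A_n$ is unchanged.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We choose the unit of time so that $b=1$.

\emph{Step 1: lower bounds in (i) and (ii).} Apply Proposition~\ref{prop:key}
with all $p_j=1$. Since $F(1)=1$, the Poisson formula gives
\[
\int|F|^2d\Gamma_1=1+\int|1-F|^2d\Gamma_1 .
\]
For $N=1$ this is at most $2$, so $e_0\ge1/2$ by \eqref{eq:eff}. For $N=2$ write
$\omega=\tan(\theta/2)$, so that $\theta$ is uniform on $(-\pi,\pi)$ under
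$\Gamma_1$. At $p=i\omega$ we have
\[
|1-F|\le\frac{|1-p|^4}{|1+6p+p^2|^2}=\frac1{1+8\sin^2\theta}.
\]
The mean of $(1+k\sin^2\theta)^{-2}$ is $(2+k)/(2(1+k)^{3/2})$, which is $5/27$
for $k=8$. Hence $e_1\ge27/32$.

\emph{Step 2: upper bound in (i).} Let $r=\lambda=\phi=0$ and $G(t)=e^{-t}$.
Then $\psi(s)=s/(s+1)$. For $\wt\psi=s+\nu$ we find
\[
F(1)^2=\frac1{4(1+\nu)^2},\qquad\int|F|^2d\Gamma_1=\frac1{2(1+\nu)^2}.
\]
So $\Eff_0=1/2$ in this market.

\emph{Step 3: upper bound in (ii).} Let $r=\lambda=\phi=0$ and
\[
G(t)=\tfrac94\big(e^{-(2-\sqrt3)t}+e^{-(2+\sqrt3)t}\big).
\]
Then $\Phi(z)=9z(z+1)/(z^2+14z+1)$ and $\psi(s)=3s(s+1)/(s^2+4s+1)$. For
$\wt\psi\in\RR_1$ with $\wt\psi(1)=1$, the function $1/\wt\psi$ is a convex
combination of two functions $(1+\nu)/(s+\nu)$ with $\nu>0$. The map
$y=(1-s)/(1+s)$ carries $\Gamma_1$ to the uniform law on the unit circle. In
this variable,
\[
F=w_1F_{v_1}+w_2F_{v_2},\qquad F_v(y)\triangleq\frac{H(y)}{1-vy},\qquad
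H(y)\triangleq\frac{1-y^2}{1-y^2/3},
\]
where $w_i\ge0$, $w_1+w_2=1$ and $|v_i|<1$. At $s=1$ we have $F=1$.

On the circle $\re(1/H)=2/3$, so $|H|^2=\frac34(H+\bar H)$. Put
$t_i\triangleq((1+v_i^2)/(3-v_i^2))^{1/2}\in(0,1)$. By Cauchy's formula, the
inner products of $F_{v_1}$ and $F_{v_2}$ are
\[
Q_{ij}=\frac34\,\frac{H(v_i)+H(v_j)}{1-v_iv_j}
=\frac98\,\frac{2-t_i^2-t_j^2}{1-v_iv_j},\qquad Q_{ii}=\frac98(1+t_i^2).
\]
On $[0,1]$ the derivative of $t$ with respect to $v$ is
$4v(3-v^2)^{-3/2}(1+v^2)^{-1/2}\le1$. Hence
$|t_1-t_2|\le\big||v_1|-|v_2|\big|\le1+v_1v_2$. Also $|t_1-t_2|\le1-t_1t_2$.
Therefore
\[
2-t_1^2-t_2^2-(1-v_1v_2)(1-t_1t_2)=(1+v_1v_2)(1-t_1t_2)-(t_1-t_2)^2\ge0 .
\]
This says $Q_{12}\ge\frac98(1-t_1t_2)$. Thus
$\int|F|^2d\Gamma_1\ge\frac98\big(1+(w_1t_1-w_2t_2)^2\big)$, and
$\Eff_1\le8/9$.

\emph{Step 4.} The upper bound in (iii) is Theorem~\ref{thm:general} with
$b_-=b_+$. Under \eqref{eq:mr}, partial fractions of $1/\wt\psi$ show that every
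strategy in $\A_n$ is a linear rule with $n+1$ states. So the lower bound
follows from Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $L=L_n$ and $\varepsilon=e^{-L}$. After changing the units of time and
price, $b=1$, $G^\sharp(s)=s^{\gamma-1}$ and $a<\varepsilon$. A linear rule has
the form $X=R(\partial)g$, where $R$ is a real rational function that vanishes
at infinity and has at most $N$ poles $-z_j$, with $\re z_j>0$. By
Lemma~\ref{lem:square} its relative loss is
\[
\ell\triangleq1-J(u)/V=\int|1-\chi(i\omega)R(i\omega)|^2\,\Gamma_1(d\omega).
\]

\emph{Step 1: the measure $\sigma$ of $1/\chi$.} By \eqref{eq:symbol} and
analytic continuation,
\[
\chi(p)\chi(-p)=\Psi(p)\triangleq
\tfrac12(a^2-p^2)\big((a+p)^{\gamma-1}+(a-p)^{\gamma-1}\big)\qquad(\im p>0).
\]
For $\nu>a$ put $t=\nu-a$ and $t'=\nu+a$. Then
$\Psi(-\nu+i0)=\frac12\big(t^\gamma t'e^{i\pi\gamma}-t(t')^\gamma\big)$, and its
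modulus is at most $t^\gamma t'\le2\nu^{1+\gamma}$. Hence
\[
-\im\frac1{\Psi(-\nu+i0)}\ge\frac{\sin\pi\gamma}{4\nu^{1+\gamma}} .
\]
By \eqref{eq:cbfbound},
$\chi(\nu)^2\ge\frac12\Psi(i\nu)\ge\frac12\nu^{1+\gamma}\sin(\pi\gamma/2)$.
Stieltjes inversion now gives, on $(a,\infty)$,
\begin{equation}\label{eq:density}
\chi(\nu)\sigma(d\nu)=-\frac{\chi(\nu)^2}\pi\im\frac1{\Psi(-\nu+i0)}\,d\nu
\ge k_\gamma\,d\nu,\qquad
k_\gamma\triangleq\frac{\sin(\pi\gamma)\sin(\pi\gamma/2)}{8\pi}.
\end{equation}

\emph{Step 2: a test function.} For $\re p\ge0$ define
\[
D(p)\triangleq\prod_j\frac{p-z_j}{p+\bar z_j},\qquad
v(p)\triangleq\frac{\sqrt p}{(1+p)(p+\varepsilon)(1+\varepsilon p)},\qquad
\Theta\triangleq D^2\chi v .
\]
The product $D$ has modulus one on the imaginary axis. It is real on
$(0,\infty)$, because nonreal $z_j$ occur in conjugate pairs. So $\Theta\ge0$ on
$[0,\infty)$. Also $\Theta=O(|p|^{1/2})$ at zero and $\Theta=O(|p|^{-3/2})$ at
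infinity. By Cauchy's theorem,
\[
\frac1{2\pi}\int\frac{\Theta(-i\omega)}{i\omega+\nu}\,d\omega=\Theta(\nu)
\quad(\nu\ge0),\qquad
\int\Theta(-i\omega)\,d\omega=\int R(i\omega)\Theta(-i\omega)\,d\omega=0 .
\]
The last identity holds because $D$ cancels the poles of $R(-p)$. Fubini's
theorem applies by \eqref{eq:cbfbound}, and gives
\[
\int\Theta\,d\sigma
=\frac1{2\pi}\int\Big(\frac1\chi-R\Big)(i\omega)\,\Theta(-i\omega)\,d\omega
\le\frac1{2\pi}\int|1-\chi R|\,|v|\,d\omega .
\]
We have $\int|v(i\omega)|^2(1+\omega^2)\,d\omega=4L/(1-\varepsilon^4)\le5L$. The
Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:dual}
\int\Theta\,d\sigma\le\sqrt{L\ell}.
\end{equation}

\emph{Step 3.} For $\nu>0$ we have
$1\ge\big|\frac{\nu-z_j}{\nu+\bar z_j}\big|\ge
\big|\frac{\nu-|z_j|}{\nu+|z_j|}\big|$. Since
$\int_\R\log|\tanh(x/2)|\,dx=-\pi^2/2$, we obtain Newman's inequality
\[
\int_{-L}^L\log D(e^x)^2\,dx\ge-\pi^2N=-L^2/2 .
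\]
Moreover $e^xv(e^x)\ge\frac18e^{-|x|/2}$ for $|x|\le L$. By \eqref{eq:density}
and Jensen's inequality,
\[
\int\Theta\,d\sigma\ge\frac{k_\gamma}8\int_{-L}^LD(e^x)^2e^{-|x|/2}dx
\ge\frac{k_\gamma}4Le^{-L/2}.
\]
Together with \eqref{eq:dual}, this gives $\ell\ge k_\gamma^2Le^{-L}/16$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\emph{Step 1: the nodes.} Let $y(x)$ be the distance from $x$ to
$[\log b_-,\log b_+]$, and put $w(x)\triangleq(L-y(x))_+$. By \eqref{eq:L},
$\int w=2\pi^2N$. Define $x_1,\dots,x_N$ by
$\int_{-\infty}^{x_j}w=2\pi^2(j-\frac12)$. The distribution functions of
$\sum_j\delta_{x_j}$ and $w\,dx/(2\pi^2)$ differ by at most $1/2$.

Let $k\ge0$ be continuous, even and nonincreasing on $[0,\infty)$, with
$\int|t|k(t)\,dt<\infty$. Its total variation is $2k(0)$, and $w$ is
$1$-Lipschitz. Integration by parts therefore gives
\begin{equation}\label{eq:nodes}
\sum_{j=1}^Nk(x-x_j)\ge
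\frac1{2\pi^2}\Big(w(x)\int k(t)\,dt-\int|t|k(t)\,dt\Big)-k(0).
\end{equation}

Apply Proposition~\ref{prop:key} with $p_j=e^{x_j}$. For $x=\log|\omega|$ we
have $-\log|B(i\omega)|=\sum_jk(x-x_j)$, where
\[
k(t)=\operatorname{artanh}\frac1{\sqrt2\cosh(t/2)}
=2\sum_{l\text{ odd}}\frac{\cos(l\pi/4)}l\,e^{-l|t|/2}.
\]
Here $\int k=8\sum_{l\text{ odd}}l^{-2}\cos(l\pi/4)=\pi^2/2$. So
\eqref{eq:nodes} gives $|B|^4\le Ce^{-w(x)}$. The minimum in
Proposition~\ref{prop:key} is at most $8|B|^2$. Hence
\[
|1-F(i\omega)|^2\le Ce^{-w(\log|\omega|)},\qquad|F(i\omega)|\le2 .
\]

\emph{Step 2: the tails of $\Gamma$.} The process $g$ lies in the closed convex
cone generated by the $S_hI$. By continuity and Fatou's lemma, it satisfies
\eqref{eq:speeds}. The first condition there and the truncation inequality for
characteristic functions give $\Gamma(|\omega|>R)\le2b_+/R$. By the second
condition, $\Gamma$ has a density bounded by $1/(\pi b_-)$. Thus
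$\Gamma(y(\log|\omega|)>t)\le3e^{-t}$, and
\[
\int e^{-w(\log|\omega|)}\,\Gamma(d\omega)
=e^{-L}\Big(1+\int_0^Le^t\,\Gamma\big(y(\log|\omega|)>t\big)\,dt\Big)
\le(1+3L)e^{-L}.
\]

\emph{Step 3.} Put $m=F-1$. By Plancherel's theorem and the Cauchy--Schwarz
inequality, both $\|m(\partial)g\|^2$ and $\|m(\partial)^*g\|^2$ are at most
$V\int|m|^2d\Gamma$. Now
\[
F(\partial)F(\partial)^*g-g=F(\partial)m(\partial)^*g+m(\partial)g .
\]
So \eqref{eq:regret} gives
$V-J(\wt u)\le9V\int|1-F|^2d\Gamma\le C(1+L)e^{-L}V$. \qed

\subsection{Proof of Theorem \ref{thm:cross}}

Here we approximate the symbol itself, by a Galerkin version of the Chebyshev
argument in \cite{BBL}. The cost is
\[
Q(X)=\frac1{2\pi}\E\int\hat X^*\Phi(a^2+\omega^2)\hat X\,d\omega,
\]
where the matrix $\Phi$ is given by \eqref{eq:cost}. We may assume that
$\lambda$ and $\phi$ are positive definite: add $\varepsilon\,\mathrm{Id}$ to
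both and let $\varepsilon\downarrow0$, as before. We also take $b=1$.

Fix distinct $\omega_1,\dots,\omega_N>0$, and put
\[
B(\omega)\triangleq\prod_{j=1}^N\frac{\omega_j-\omega}{\omega_j+\omega},\qquad
q(\omega)\triangleq\Big(\frac{1-B(\omega)^2}{1+B(\omega)^2}\Big)^2,\qquad
z_j\triangleq a^2+\omega_j^2 .
\]

\emph{Step 1.} We construct a symbol $\wt\Phi$ of a market of the type defining
$\A_n^d$ such that
\begin{equation}\label{eq:sandwich}
q(\omega)\wt\Phi(z)\le\Phi(z)\le\wt\Phi(z)\qquad(z=a^2+\omega^2,\ \omega\ne0).
\end{equation}
The matrix $\im\Phi(z)$ is positive definite for $\im z>0$. So for $y\in\R^d$,
the function $y^\top\Phi(z)^{-1}y$ has nonpositive imaginary part there, and it
is nonnegative on $(0,\infty)$. It is therefore a Stieltjes function
\cite[Chapter 7]{SSV}. By polarization,
\[
\Phi(z)^{-1}=\int_{[0,1]}\frac{\Sigma(dh)}{l_z(h)},\qquad
l_z(h)\triangleq1-h+zh,
\]
for a positive semidefinite matrix measure $\Sigma$.

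Let $\mathcal K\subset L^2(\Sigma)$ be spanned by the functions $y/l_{z_j}$, so
$\dim\mathcal K\le Nd$. Let $H$ be the compression to $\mathcal K$ of
multiplication by $h$. Let $Ey$ be the projection of the constant $y$ onto
$\mathcal K$. Put $M(z)\triangleq E^*l_z(H)^{-1}E$. For $z>0$, minimizing a
quadratic form gives
\begin{equation}\label{eq:galerkin}
y^\top\big(\Phi(z)^{-1}-M(z)\big)y
=\min_{f\in\mathcal K}\big\|l_z^{1/2}(y/l_z-f)\big\|_{L^2(\Sigma)}^2 .
\end{equation}

The function $\tau\triangleq(B+1/B)/2$ is even in $\omega$. As a function of
$z=a^2+\omega^2$ it has the form $\tau(z)=\tau_0+\sum_j\tau_j/(z_j-z)$. It
satisfies $|\tau|\le1$ on $[-\infty,a^2]$, where $|B|=1$. For $z>a^2$ different
from the nodes,
\[
f(h)\triangleq\frac{\tau(z)-\tau(1-1/h)}{\tau(z)\,l_z(h)}\,y
=\sum_j\frac{\tau_j}{\tau(z)(z_j-z)}\,\frac y{l_{z_j}(h)}
\]
belongs to $\mathcal K$. With this $f$, the right side of \eqref{eq:galerkin} is
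at most $\tau(z)^{-2}y^\top\Phi(z)^{-1}y$. Since $1-\tau^{-2}=q$, we obtain
$q\Phi^{-1}\le M\le\Phi^{-1}$, and this extends to the nodes by continuity. So
$E$ is injective, and $\wt\Phi\triangleq M^{-1}$ satisfies \eqref{eq:sandwich}.

It remains to identify $\wt\Phi$. The orthogonal complement of the range of $E$
in $\mathcal K$ has dimension at most $nd$. Diagonalize the corresponding block
of $H$, with eigenvalues $h_k\in[0,1]$. The Schur complement formula gives
\[
\wt\Phi(z)=A_0+zA_1-(z-1)^2\sum_k\frac{y_ky_k^\top}{l_z(h_k)}
\]
with symmetric $A_0,A_1$ and $y_k\in\R^d$. Because $0\le H\le1$, we have $y_k=0$
whenever $h_k\in\{0,1\}$. For the other $k$ put $t_k=(1-h_k)/h_k$. Then
$-(z-1)^2/l_z(h_k)$ is an affine function plus a positive multiple of
$z/(z+t_k)$. After rescaling the $y_k$,
\[
\wt\Phi(z)=\wt\phi+\wt\lambda z+\sum_k\frac z{z+t_k}\,y_ky_k^\top .
\]
By \eqref{eq:galerkin}, $\wt\Phi\ge\Phi$ on all of $(0,\infty)$. Letting
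$z\to0$ and $z\to\infty$ gives $\wt\phi\ge\phi$ and $\wt\lambda\ge\lambda$. So
$\wt\Phi$ is a symbol of the required type, with $\rho_k(\rho_k+r)=t_k$.

\emph{Step 2.} We show that
\begin{equation}\label{eq:entropy}
\sup_{u\in\A_n^d}J(u)\ge V\exp\Big(-\int(q-1-\log q)\,d\Gamma_1\Big).
\end{equation}
The cost $\wt Q$ is equivalent to $\|u\|^2+\|X\|^2$. So the new market has a
unique optimal inventory $Z\ne0$, and $\ip XI=2\wt Q(X,Z)$ for all admissible
$X$. Put $\wt V\triangleq\wt Q(Z)$. Taking $X=\Delta_hZ$ gives
$\wt Q(\Delta_hZ,Z)=e^{-h}\wt V$, and hence
\[
\frac1{2\pi}\E[\hat Z^*\wt\Phi\hat Z]\,d\omega=\wt V\,\Gamma_1(d\omega).
\]
Define the even functions
\[
\alpha(\omega)\triangleq\frac{\E[\hat Z^*\Phi\hat Z]}{\E[\hat Z^*\wt\Phi\hat Z]},
\qquad
\alpha'(\omega)\triangleq
\frac{\E[\hat Z^*\wt\Phi\Phi^{-1}\wt\Phi\hat Z]}{\E[\hat Z^*\wt\Phi\hat Z]} .
\]
On $[q,1]$ we have $1\le1/x\le(1+q-x)/q$. So \eqref{eq:sandwich} gives
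$q\le\alpha\le1$ and $1\le\alpha'\le(1+q-\alpha)/q$. Consequently
\begin{equation}\label{eq:alpha}
\alpha-1+\log\alpha'\le q-1-\log q .
\end{equation}

Since $q$ is a nonzero rational function, $\log q$ is $\Gamma_1$-integrable.
There is therefore a bounded outer function $m$ with
$|m(i\omega)|^2=1/\alpha'(\omega)$ and
$m(1)=\exp(-\frac12\int\log\alpha'\,d\Gamma_1)$. We have
$m(\partial)^*I=m(1)I$. To see this, apply \eqref{eq:adj} to
$m(p+\varepsilon)/(1+\varepsilon p)$, which is the transform of an integrable
function, and let $\varepsilon\downarrow0$. By the Cauchy--Schwarz inequality,
\[
m(1)\ip XI=2\wt Q(m(\partial)X,Z)
\le2\Big(Q(X)\,\wt V\int|m|^2\alpha'\,d\Gamma_1\Big)^{1/2}
=2\big(Q(X)\wt V\big)^{1/2}.
\]
Hence $V\le\wt V\exp\int\log\alpha'\,d\Gamma_1$. On the other hand, all positive
multiples of $Z$ belong to $\A_n^d$. The best of them earns
\[
\frac{\wt V}{\int\alpha\,d\Gamma_1}\ge\wt V\exp\Big(-\int(\alpha-1)\,d\Gamma_1\Big).
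\]
With \eqref{eq:alpha}, this proves \eqref{eq:entropy}.

\emph{Step 3.} For $N=2$ take $\omega_{1,2}=\sqrt3\pm\sqrt2$. With
$\omega=\tan(\theta/2)$ we get $q=12\sin^2\theta/(1+3\sin^2\theta)^2$. Its mean
is $3/4$ and its geometric mean is $16/27$. So the exponential in
\eqref{eq:entropy} equals $\frac{16}{27}e^{1/4}>\frac34$.

For general $N$ put $L=L_n$ and $\omega_j=e^{x_j}$, with the nodes of
\eqref{eq:nodes} for $b_\pm=1$. For $\omega=e^x$ we have
$|B|=\prod_j|\tanh((x-x_j)/2)|$. Apply \eqref{eq:nodes} to
$k(t)=\min\{-\log|\tanh(t/2)|,\log L\}$, for which $\int k\ge\pi^2/2-C/L$. This
gives $B^4\le CL^4e^{-w(x)}$. Next, $1-q\le4B^2$, and
\[
q\ge\tfrac14(1-B^2)^2\ge\tfrac14e^{-2|x-x_1|},\qquad|x_1|\le L .
\]
It follows that
\[
q-1-\log q\le4(1-q)^2(1-\log q)\le CL^4(L+|x|)e^{-w(x)}.
\]
Under $\Gamma_1$, the variable $x=\log|\omega|$ has density $1/(\pi\cosh x)$. So
the integral in \eqref{eq:entropy} is at most $CL^6e^{-L}$. \qed

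\subsection{Proof of Theorem \ref{thm:T}}

Take $\beta=1$ and extend the signal by
$I_t=\int_0^{t\wedge T}e^{-(t-s)}dW_s$. It then lies in $\HH$ and satisfies
\eqref{eq:mr}. The constrained value is at most $V$.

The proofs of Theorems~\ref{thm:main} and~\ref{thm:general} provide
$\wt\psi\in\RR_n$ with $|F|\le2$ whose unconstrained optimum $\wt X$ has
relative loss at most $\ell$. Here $\ell=1/2$ for $n=0$, $\ell=5/32$ for $n=1$,
and $\ell=CL_ne^{-L_n}$ in general. (In the first two cases the rescaling before
\eqref{eq:eff} only decreases $|F|$.) The process $\wt g$ is a multiple $kI$ of
the signal, and $\|\wt g\|\le2\|g\|$.

By Lemma~\ref{lem:square}, the constrained optimum $\wt X^T$ of the same market
minimizes $\|\wt\chi(\partial)X-\wt g\|=\|\wt\chi(\partial)(X-\wt X)\|$. We
claim that this minimum is at most $C\delta\|\wt g\|$.

For $h>0$ let $x_h$ be the convolution of $(1-t/h)_+\wt U(dt)$ with
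$e^{-t}1_{\{t<h\}}$. The density of $\wt U$ is a finite sum of decaying
exponentials. So $x_h$ is absolutely continuous, vanishes at $0$ and after $2h$,
and is bounded in $H^1$ uniformly in $h$. By the stochastic Fubini theorem,
\[
X_t\triangleq k\int_0^{t\wedge T}x_{(T-s)/2}(t-s)\,dW_s
\]
is an admissible inventory that vanishes from time $T$ on.

The Laplace transform of $(1-t/h)_+\wt U(dt)$ is $(1-R_h)/\wt\chi$, where
\[
R_h(p)=\wt\chi(p)\int\frac{1-e^{-(p+\nu)h}}{h(p+\nu)^2}\,\wt\sigma(d\nu).
\]
By \eqref{eq:cbfbound}, $|R_h(i\omega)|\le2\min\{1,2/(h|\omega|)\}$. Hence
\[
\wt\chi\hat x_h-\frac1{1+p}=-\frac{R_h+(1-R_h)e^{-(1+p)h}}{1+p}
\]
has squared $L^2$ norm at most $C/(1+h)$ on the imaginary axis. The It\^o
isometry gives $\|\wt\chi(\partial)X-\wt g\|^2\le Ck^2\log(2+T)$. Since
$\|\wt g\|^2=k^2T/2$, the claim follows.

Using $|F|\le2$, we conclude that
\[
\|\chi(\partial)\wt X^T-g\|
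\le\|\chi(\partial)\wt X-g\|+2\|\wt\chi(\partial)(\wt X^T-\wt X)\|
\le(\sqrt\ell+C\delta)\|g\|.
\]
Also $\Eff_n^T\ge0$, because the competing strategies can be scaled towards
zero. Thus $\Eff_n^T\ge\max\{0,1-(\sqrt\ell+C\delta)^2\}$, which implies the
three bounds. \qed

\subsection{Computing the rational interpolant}\label{sec:key}

We now prove Proposition~\ref{prop:key}. The construction in Step 1 is the
algorithm of Richards \cite{Ri}, written for CBFs.

\emph{Step 1: construction.} Let $f$ be a nonrational CBF, let $q>0$, and put
$c=f(q)$. By \eqref{eq:cbf} there is a probability measure $\vartheta$ on
$[0,1]$ with
\[
f(p)=c\int\frac{p\,\vartheta(dt)}{tq+(1-t)p}=c\big(1+(p/q-1)h(p)\big),\qquad
h(p)\triangleq\int\frac{tq\,\vartheta(dt)}{tq+(1-t)p}.
\]
The function $h$ is Stieltjes, and $0<h\le1$ on $(0,\infty)$. So
$f_1\triangleq c(1/h-1)$ is a CBF, and
\begin{equation}\label{eq:step}
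f=\frac{f_1+cp/q}{f_1/c+1}
=\Big(\frac1c+\frac1{f_1}\Big)^{-1}+\frac{c^2}q\,\frac p{c+f_1}.
\end{equation}
In particular $f_1$ is not rational. The last expression shows that the map
$f_1\mapsto f$ sends nonzero CBFs to nonzero CBFs, and sends $\infty$ to $c$.

Starting from $\chi=\psi(a+\cdot)$, apply this step $2N$ times, at the points
$(q_1,\dots,q_{2N})=(p_1,p_1,\dots,p_N,p_N)$. We obtain constants $c_j>0$ and a
CBF $f_*$ with
\[
\chi=\frac{K_{11}f_*+K_{12}}{K_{21}f_*+K_{22}},\qquad
K\triangleq M_1\cdots M_{2N},\qquad
M_j\triangleq\begin{pmatrix}1&c_jp/q_j\\1/c_j&1\end{pmatrix}.
\]
Replacing $f_*$ by $\infty$ gives the CBF $\wt\chi\triangleq K_{11}/K_{21}$. The
entries of $K$ are polynomials with nonnegative coefficients. Induction over
pairs of factors shows that $K_{11}$ and $K_{21}$ have degrees $N$ and $N-1$,
and are positive at $0$. Hence $\wt\chi\in\RR_{N-1}$. Moreover
\begin{equation}\label{eq:error}
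1-\frac\chi{\wt\chi}=\frac{\det K}{K_{11}(K_{21}f_*+K_{22})},\qquad
\det K=\prod_{j=1}^N(1-p/p_j)^2 .
\end{equation}
So $\wt\chi$ interpolates $\chi$ at $q_1,\dots,q_{2N}$, counted with
multiplicity.

The same construction, applied to $\psi$ at the points $a+q_j$, gives some
$\wt\psi\in\RR_{N-1}$. The difference $\wt\psi(a+\cdot)-\wt\chi$ has a numerator
of degree less than $2N$, and it has $2N$ zeros. Thus
$\wt\chi=\wt\psi(a+\cdot)$, and the left side of \eqref{eq:error} is $1-F$.

\emph{Step 2: positivity.} By symmetry it suffices to take $p=i\omega$ with
$\omega>0$. Then $M_j=\left(\begin{smallmatrix}1&iy\\x&1\end{smallmatrix}\right)$
with $x=1/c_j$ and $y=c_j\omega/q_j$. To a column $(\xi,\zeta)\in\mathbb C^2$
attach the vector
\[
\big(|\xi|^2,\ |\zeta|^2,\ \re\xi\bar\zeta,\ \im\xi\bar\zeta\big).
\]
When $M_j$ acts on the column, this vector is multiplied by
\[
\mathbf M_j\triangleq
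\begin{pmatrix}1&y^2&0&2y\\x^2&1&2x&0\\x&0&1&xy\\0&y&xy&1\end{pmatrix}.
\]
All entries of this matrix are nonnegative. The numbers $|K_{11}|^2$ and
$|K_{22}|^2$ are the $(1,1)$ and $(2,2)$ entries of
$\mathbf M_1\cdots\mathbf M_{2N}$.

The number $f_*(i\omega)$ lies in the closed first quadrant. So the vector
attached to $(f_*,1)$ dominates $(0,1,0,0)$ entrywise, and
\begin{equation}\label{eq:drop}
|K_{21}f_*+K_{22}|\ge|K_{22}| .
\end{equation}

\emph{Step 3: duality.} Write $c_j=d_j\sqrt{q_j}$, and regard $K$ as a function
of $\mathbf d=(d_1,\dots,d_{2N})$. Conjugation by
$\Lambda\triangleq\left(\begin{smallmatrix}0&p\\1&0\end{smallmatrix}\right)$
replaces $d_j$ by $1/d_j$ in $M_j$. It also exchanges the diagonal entries of
any $2\times2$ matrix. Therefore $K_{22}(\mathbf d)=K_{11}(\mathbf d^{-1})$,
with the inverse taken coordinatewise.

By Step 2, $|K_{11}(\mathbf d)|^2$ is a Laurent polynomial in $\mathbf d$ with
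nonnegative coefficients. The Cauchy--Schwarz inequality, applied to its
monomials, gives
\begin{equation}\label{eq:CS}
|K_{11}(\mathbf d)K_{22}(\mathbf d)|\ge|K_{11}(\mathbf 1)|^2 .
\end{equation}
For $\mathbf d=\mathbf 1$ we have $M_j=\mathrm{Id}+\Lambda/\sqrt{q_j}$, and
$\Lambda^2=p\,\mathrm{Id}$. With
$\Pi_\pm\triangleq\prod_{j=1}^N(1\pm\sqrt{p/p_j})$, it follows that
\[
K_{11}(\mathbf 1)=\tfrac12(\Pi_+^2+\Pi_-^2),\qquad
\det K=\Pi_+^2\Pi_-^2,\qquad B=\Pi_-/\Pi_+ .
\]
Now \eqref{eq:error}, \eqref{eq:drop} and \eqref{eq:CS} give
$|1-F|\le4|B|^2/|1+B^2|^2$.

Finally, consider the blocks $K^{(j)}\triangleq M_{2j-1}M_{2j}$. Inequality
\eqref{eq:CS} for a single block reads
\[
|K^{(j)}_{11}K^{(j)}_{22}|\ge|1+i\omega/p_j|^2=|\det K^{(j)}| .
\]
A diagonal entry of a product of nonnegative matrices is at least the product of
the corresponding diagonal entries. Applying this to the matrices
$\mathbf M_{2j-1}\mathbf M_{2j}$ yields $|K_{11}K_{22}|\ge|\det K|$. By
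\eqref{eq:error} and \eqref{eq:drop}, $|1-F|\le1$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AMP} E. Abi Jaber, E. Miller and H. Pham. Linear-quadratic control for
a class of stochastic Volterra equations: solvability and approximation.
\emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{AN} E. Abi Jaber and E. Neuman. Optimal liquidation with signals: the
general propagator case. arXiv:2211.00447.
\bibitem{ANT} E. Abi Jaber, E. Neuman and S. Tuschmann. Optimal portfolio choice
with cross-impact propagators. Preprint, 2024.
\bibitem{AC} R. Almgren and N. Chriss. Optimal execution of portfolio
transactions. \emph{J. Risk} 3, 2001.
\bibitem{An} J.-E. Andersson. Optimal quadrature of $H^p$ functions.
\emph{Math. Z.} 172, 1980.
\bibitem{BB} C. Bayer and S. Breneis. Markovian approximations of stochastic
Volterra equations with the fractional kernel. \emph{Quant. Finance} 23, 2023.
\bibitem{BBL} B. Beckermann, J. Bisch and R. Luce. On the rational approximation
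of Markov functions, with applications to the computation of Markov functions of
Toeplitz matrices. arXiv:2106.05098.
\bibitem{BGPW} J.-P. Bouchaud, Y. Gefen, M. Potters and M. Wyart. Fluctuations
and response in financial markets: the subtle nature of `random' price changes.
\emph{Quant. Finance} 4, 2004.
\bibitem{CJ} \'A. Cartea and S. Jaimungal. Incorporating order-flow into optimal
execution. \emph{Math. Financ. Econ.} 10, 2016.
\bibitem{FSS} M. Forde, L. S\'anchez-Betancourt and B. Smith. Optimal trade
execution for Gaussian signals with power-law resilience.
\emph{Quant. Finance} 22, 2022.
\bibitem{GP} N. G\^arleanu and L. H. Pedersen. Dynamic portfolio choice with
frictions. \emph{J. Econom. Theory} 165, 2016.
\bibitem{Hey} N. Hey, J.-P. Bouchaud, I. Mastromatteo, J. Muhle-Karbe and
K. Webster. The cost of misspecifying price impact. arXiv:2306.00599.
\bibitem{Kw} M. Kwa\'snicki. Spectral analysis of subordinate Brownian motions
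on the half-line. \emph{Studia Math.} 206, 2011.
\bibitem{LN} C.-A. Lehalle and E. Neuman. Incorporating signals into optimal
trading. \emph{Finance Stoch.} 23, 2019.
\bibitem{NV} E. Neuman and M. Vo\ss. Optimal signal-adaptive trading with
temporary and transient price impact. \emph{SIAM J. Financial Math.} 13, 2022.
arXiv:2002.09549.
\bibitem{NZ} E. Neuman and Y. Zhang. Statistical learning with sublinear regret
of propagator models. arXiv:2301.05157.
\bibitem{Ne} D. J. Newman. Rational approximation to $|x|$.
\emph{Michigan Math. J.} 11, 1964.
\bibitem{OW} A. Obizhaeva and J. Wang. Optimal trading strategy and
supply/demand dynamics. \emph{J. Financial Markets} 16, 2013.
\bibitem{Ri} P. I. Richards. A special class of functions with positive real
part in a half-plane. \emph{Duke Math. J.} 14, 1947.
\bibitem{Ro} L. C. G. Rogers. Wiener--Hopf factorization of diffusions and
L\'evy processes. \emph{Proc. London Math. Soc.} 47, 1983.
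\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek. \emph{Bernstein
Functions: Theory and Applications}. Second edition, De Gruyter, 2012.
\bibitem{Sm} M. Smerlak. Optimal trading filters and the value of predictive
signals. arXiv:2610.24558.
\end{thebibliography}

\end{document}
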